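# Factor Exchange in Low-Rank PSD Learning: Why Is the Asymmetric Relaxation Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric Burer–Monteiro factorization represents a positive semidefinite (PSD) variable by a product $XY^\top$ and pulls the factors together with a penalty $(\gamma/2)\|X-Y\|_F^2$. Hu, Kannala, Zhao, Yao, and Yue proved that the factors coincide at a critical point once $\gamma$ exceeds a spectral threshold. Their proof, and a later condensed form of it, subtract the two stationarity equations and control the resulting cross term through a trace identity.

We prove the full theorem without that identity. Above the threshold, the subgradient inequality shows that exchanging two unequal factors at a critical point strictly raises the objective. The exchanged pair is again critical, with the same threshold, so exchanging back would raise the objective again, which is impossible. The only matrix algebra in this comparison is the expansion of $(X+U)(Y+V)^\top$. The same argument bounds the factor disagreement for losses without transpose symmetry.

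## 1 Introduction

Learning problems over PSD matrices are often solved through a thin factor $X\in\mathbb R^{n\times r}$, following Burer and Monteiro [2]. Given a convex loss $f$ and a convex regularizer $h$, the symmetric factorization is

$$\text{sBMF:}\quad \min_X\ f(XX^\top)+h(X).$$

A second factor makes the problem convex in each block. For $\gamma>0$, the asymmetric factorization is

$$\text{aBMF:}\quad \min_{X,Y}\ \mathcal F(X,Y)=f(XY^\top)+\tfrac12h(X)+\tfrac12h(Y)+\tfrac\gamma2\|X-Y\|_F^2. \tag{1}$$

**The exactness theorem.** A critical point of (1) with $X=Y$ gives a critical point of sBMF. The main theorem of Hu et al. [5] guarantees this equality under a spectral condition on $\gamma$, and also gives a condition for $\|X-Y\|_F^2\le\epsilon$. It allows nonsmooth losses and convex constraints.

**A proof by factor exchange.** We obtain both conclusions, with the same hypotheses and constants, by comparing the two numbers $\mathcal F(X,Y)$ and $\mathcal F(Y,X)$. The whole proof is in Appendix A.1 and uses no auxiliary lemma.

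Table 1: Proofs of factor agreement at critical points.

| Work | Model | Central step |
|---|---|---|
| Zhu et al. [9] | Squared loss, nonnegative factors | A trace identity for the squared loss |
| Hu et al. [5] | Transpose-symmetric convex $f$, convex $h$ | Identity (2), derived by a symmetric–skew decomposition |
| Hu [4] | As in [5], with residuals and signed curvature | Identity (2), stated in residual form |
| This paper | As in [5] | Subgradient inequalities at the exchanged pair |

## 2 Related Work

Zhu et al. [9] and Li et al. [6] prove factor agreement for symmetric nonnegative matrix factorization. The method of [9] is to subtract the two stationarity equations and pair the difference with $D=X-Y$. Yang et al. [8] extend the exactness result to a class of linear measurement models with weakly convex regularizers.

Hu et al. [5] carry the subtraction method to general convex losses. With $Z=XY^\top$ and $G\in\partial f(Z)$, it leaves a cross term, which they rewrite as

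$$\langle D,\,G^\top X-GY\rangle=\langle D,GD\rangle-\tfrac12\langle G-G^\top,\,Z-Z^\top\rangle. \tag{2}$$

To derive (2), they split $G$ into symmetric and skew parts, expand $(X+Y)D^\top$, and cancel traces of symmetric–skew products. Monotonicity of $\partial f$ and $\partial h$ then gives the key estimate.

Hu [4, Sections 3 and 4.1] gives the shortest earlier presentation known to us. It records a residual form of (2) as the outcome of an expansion and applies the same two monotonicity inequalities, keeping the curvature of $f$. That paper also notes that $\mathcal F$ is invariant under exchange of the factors. It studies moving the factors toward their midpoint and deduces descent in that direction from the identity.

Both ingredients of our proof are classical. Bounding a convex function of a smooth map from below by a quadratic is standard in composite optimization; see Drusvyatskiy and Paquette [3, Section 4.1]. The exchange step adapts the familiar argument that a unique minimizer inherits the symmetries of its objective; see Waterhouse [7] for a discussion of when symmetric problems have symmetric solutions. To our knowledge, these ingredients have not previously been combined to prove the theorem of [5].

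**Contributions.**

• **A simpler proof of exactness.** We prove Theorem 1, which is due to [5], without evaluating the cross term in (2) or using monotonicity of subdifferentials.

• **A bound without transpose symmetry.** Corollary 1 follows from the first half of the proof. It contains the refined convex inequality of [4, Section 3] and applies to every finite convex loss.

**Notation.** The inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with norm $\|\cdot\|_F$. The symbol $\partial$ denotes the convex subdifferential, and $\lambda_{\max}$ the top eigenvalue of a symmetric matrix. Throughout, $D=X-Y$ and $Z=XY^\top$.

## 3 Factor Exchange for aBMF

This section states the results. Appendix A contains their proofs.

### 3.1 Critical Points

We use the definition in [5, Eq. (7)].

**Definition 1.** *A pair $(X,Y)$ is critical for (1) if some $G\in\partial f(XY^\top)$, $H_X\in\partial h(X)$, and $H_Y\in\partial h(Y)$ satisfy*

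$$GY+\tfrac12H_X+\gamma D=0,\qquad G^\top X+\tfrac12H_Y-\gamma D=0. \tag{3}$$

### 3.2 Penalty Bounds from Factor Exchange

**Assumption 1.** *The function $h:\mathbb R^{n\times r}\to\mathbb R\cup\{+\infty\}$ is proper, closed, and strongly convex with modulus $\sigma_h\ge0$. Thus, for all $H\in\partial h(X)$ and all $U$,*

$$h(X+U)\ge h(X)+\langle H,U\rangle+\tfrac{\sigma_h}{2}\|U\|_F^2. \tag{4}$$

**Assumption 2.** *(a) The function $f:\mathbb R^{n\times n}\to\mathbb R$ is convex. (b) If $G\in\partial f(W)$, then $G^\top\in\partial f(W^\top)$.*

These are the hypotheses of [5, Theorem 1]. That paper displays strong convexity of $h$ as $\sigma_h$-strong monotonicity of $\partial h$. For proper closed convex functions, this is equivalent to (4) [1, Theorem 5.24]; when $\sigma_h=0$, (4) is the definition of a subgradient. The remaining hypothesis in [5], strong convexity of $f$ with some modulus $\sigma_f\ge0$, holds automatically with $\sigma_f=0$.

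**Theorem 1** (Hu et al. [5]). *Suppose Assumptions 1 and 2 hold, and let $(X,Y)$ be critical for (1), with $G$ as in (3). For every $\epsilon>0$, we have $\|X-Y\|_F^2\le\epsilon$ if*

$$\gamma\ge\frac{\langle D,GD\rangle}{2\epsilon}-\frac{\sigma_h}{4}. \tag{5}$$

*Moreover, $X=Y$ if*

$$\gamma>\lambda_{\max}\Big(\frac{G+G^\top}{4}\Big)-\frac{\sigma_h}{4}. \tag{6}$$

**Geometric interpretation.** The line $(X-tD,\,Y+tD)$ passes through the critical point at $t=0$ and through its mirror image $(Y,X)$ at $t=1$. The objective need not be convex on this line, but it lies above the parabola $\mathcal F(X,Y)+\kappa t^2$, where

$$\kappa=\big(2\gamma+\tfrac12\sigma_h\big)\|D\|_F^2-\langle D,GD\rangle. \tag{7}$$

The parabola has no linear term because the point is critical. If $\kappa>0$, each of the two mirror images would lie strictly above the other.

Transpose symmetry is used only for the return trip from $(Y,X)$ to $(X,Y)$. The outward trip alone gives the following bound.

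**Corollary 1.** *Suppose Assumptions 1 and 2(a) hold, and let $\sigma_f\ge0$ be a strong convexity modulus of $f$. Take any pair $(X,Y)$ with $G\in\partial f(Z)$, $H_X\in\partial h(X)$, and $H_Y\in\partial h(Y)$, and let $e_X,e_Y$ be the left sides of (3). Then*

$$\kappa+\tfrac{\sigma_f}{2}\|Z-Z^\top\|_F^2\le\langle e_X-e_Y,D\rangle+f(Z^\top)-f(Z). \tag{8}$$

*In particular, if (3) holds and $m=2\gamma+\frac12\sigma_h-\lambda_{\max}\big(\frac{G+G^\top}{2}\big)$ is positive, then*

$$\|X-Y\|_F^2\le\frac{f(Z^\top)-f(Z)}{m}. \tag{9}$$

### 3.3 Relationship to the Subtraction Method

The inequality $\kappa\le0$ is Lemma 1 of [5]. When $f(Z^\top)=f(Z)$, (8) is the residual inequality of [4, Section 3]. The two methods therefore reach the same estimates, and they differ in how the term $\langle D,GD\rangle$ arises. Subtraction produces the left side of (2), from which this term must be extracted and the remainder shown to have a sign. Under factor exchange, the left side of (2) belongs to the linear part of an expansion, and criticality makes that whole part zero. The term $-\langle D,GD\rangle$ is read off directly from the quadratic part.

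## 4 Examples

Take $r=1$, $f(Z)=\langle C,Z\rangle$, and $h(X)=\frac{\sigma_h}{2}\|X\|_F^2$. The subgradient inequalities are then equalities, and $G=C$.

**A symmetric loss.** For $C=C^\top$, this is the quadratic check of [5, Appendix A.3]. Suppose $2\gamma+\frac12\sigma_h=\lambda_{\max}(C)$, and let $v$ be a top eigenvector. Then $(v,-v)$ satisfies (3) and has $\kappa=0$. The objective is constant on the line to $(-v,v)$, and the strict inequality in (6) cannot be relaxed.

**A nonsymmetric loss.** Let

$$C=\begin{pmatrix}0&-4\\4&0\end{pmatrix},\quad \gamma=3,\quad\sigma_h=4,\quad X=\begin{pmatrix}3\\-4\end{pmatrix},\quad Y=\begin{pmatrix}5\\0\end{pmatrix}.$$

The equations (3) read $(0,20)+(6,-8)+(-6,-12)=0$ and $(-16,-12)+(10,0)+(6,12)=0$. Here $m=8$, $\|D\|_F^2=20$, and $f(Z^\top)-f(Z)=160$. Hence (9) is attained, and Assumption 2(b) cannot be removed from Theorem 1.

## 5 Conclusion

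The exactness theorem of [5] holds because a critical point and its mirror image cannot each have a smaller objective value than the other. The spectral threshold ensures that the lower bounding parabola between them would open upward. Without transpose symmetry, the same comparison bounds the disagreement by the change in loss under transposition.

## A Details for Proofs

Recall that $D=X-Y$ and $\kappa=(2\gamma+\frac12\sigma_h)\|D\|_F^2-\langle D,GD\rangle$. The values $\mathcal F(X,Y)$ and $\mathcal F(Y,X)$ are finite, since $h$ has subgradients at $X$ and $Y$.

**Theorem 1.** *Under Assumptions 1 and 2, a critical point of (1) satisfies $\|D\|_F^2\le\epsilon$ if (5) holds, and $D=0$ if (6) holds.*

### A.1 Proof of Theorem 1

*Proof.* Move from $(X,Y)$ to $(X+U,Y+V)$. The product changes by $UY^\top+XV^\top+UV^\top$, so the subgradient inequalities bound the changes in the four terms of $\mathcal F$ from below by

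$$\begin{array}{rlll}
f(XY^\top):&\langle GY,U\rangle&+\ \langle G^\top X,V\rangle&+\ \langle U,GV\rangle,\\[3pt]
\tfrac12h(X):&\langle\tfrac12H_X,U\rangle&&+\ \tfrac{\sigma_h}{4}\|U\|_F^2,\\[3pt]
\tfrac12h(Y):&&\phantom{+}\ \langle\tfrac12H_Y,V\rangle&+\ \tfrac{\sigma_h}{4}\|V\|_F^2,\\[3pt]
\tfrac\gamma2\|X-Y\|_F^2:&\langle\gamma D,U\rangle&-\ \langle\gamma D,V\rangle&+\ \tfrac\gamma2\|U-V\|_F^2.
\end{array} \tag{10}$$

The two linear columns sum to zero by (3). The choice $U=-D$, $V=D$ exchanges the factors and makes the last column sum to $\kappa$. Hence

$$\mathcal F(Y,X)-\mathcal F(X,Y)\ge\kappa.$$

By Assumption 2(b), $(Y,X)$ is critical with loss subgradient $G^\top$: the two equations in (3) trade places. Replacing $(D,G)$ by $(-D,G^\top)$ leaves $\kappa$ unchanged, so also $\mathcal F(X,Y)-\mathcal F(Y,X)\ge\kappa$. Therefore $\kappa\le0$, that is,

$$\big(2\gamma+\tfrac12\sigma_h\big)\|D\|_F^2\le\langle D,GD\rangle.$$

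Under (5), the right side is at most $(2\gamma+\frac12\sigma_h)\epsilon$, which gives $\|D\|_F^2\le\epsilon$. The right side is also at most $\lambda_{\max}\big(\frac{G+G^\top}{2}\big)\|D\|_F^2$, by the Rayleigh bound on each column of $D$. Under (6), this is smaller than the left side unless $D=0$. □

**Corollary 1.** *Under Assumptions 1 and 2(a), inequality (8) holds at any pair with any choice of subgradients. If (3) holds and $m>0$, then (9) holds.*

### A.2 Proof of Corollary 1

*Proof.* Use (10) with $U=-D$ and $V=D$. The linear columns now sum to $-\langle e_X-e_Y,D\rangle$, and strong convexity of $f$ adds $\frac{\sigma_f}{2}\|Z^\top-Z\|_F^2$ to the first row. Since only the loss changes when the factors are exchanged,

$$f(Z^\top)-f(Z)=\mathcal F(Y,X)-\mathcal F(X,Y)\ge-\langle e_X-e_Y,D\rangle+\kappa+\tfrac{\sigma_f}{2}\|Z-Z^\top\|_F^2.$$

This is (8). When $e_X=e_Y=0$, the Rayleigh bound $\kappa\ge m\|D\|_F^2$ gives (9). □
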